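# A short proof of the mixed-error sample size formulae for means of bounded random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen (2015) gave explicit sample sizes which guarantee, with prescribed confidence, that the average of bounded and possibly dependent observations meets either an absolute or a relative error tolerance. We give a short, self-contained proof of their formulae. One use of the arithmetic–geometric mean inequality replaces their thirteen lemmas. It treats both tails, both tolerances and both signs of the mean together. The constants are unchanged, while the restrictions on the tolerances and the separate sample size condition for the lower tail turn out to be unnecessary.

*Keywords:* Sample size; Mixed error criterion; Bounded random variable

## 1. Introduction

Planning a Monte Carlo experiment often means choosing a sample size when only the range of the observations is known. Let $a<\mu<b$, and let $X_1,X_2,\ldots$ be random variables such that, almost surely and for every $k\ge1$,

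$$a\le X_k\le b,\qquad \mathbb E[X_k\mid\mathscr F_{k-1}]=\mu. \tag{1}$$

Here $\mathscr F_k$ is generated by $X_1,\ldots,X_k$, and $\mathscr F_0$ is trivial. The unknown mean $\mu$ is estimated by $\overline X_n=\frac1n\sum_{k=1}^nX_k$. Given an absolute tolerance $\varepsilon>0$, a relative tolerance $\eta>0$ and $\delta\in(0,1)$, the *mixed error criterion* requires that

$$\mathbb P\left\{|\overline X_n-\mu|<\varepsilon\ \text{ or }\ |\overline X_n-\mu|<\eta|\mu|\right\}>1-\delta. \tag{2}$$

The problem is to find an explicit $n$, not depending on $\mu$, for which (1) implies (2).

For the interval $[0,1]$ and $\varepsilon/\eta+\varepsilon\le\frac12$, Chen (2008a) derived such a sample size from the inequality of Hoeffding (1963). For general intervals, that paper proposed a numerical search. Chen and Chen (2015) obtained closed formulae for general intervals by using the lower bound of Massart (1990) on Hoeffding's exponent. Their main result, Theorem 3, covers $0\le a<b$, and its companion, Theorem 4, covers $a<0<b$. Massart's bound has also been used in sequential schemes with an absolute or a relative tolerance (Jegourel et al., 2019).

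The proof of Chen and Chen locates the least favorable value of $\mu$. The tail bounds are differentiated with respect to $\mu$, separately for each tail and each tolerance, and the resulting maxima are compared case by case. This takes six lemmas for their Theorem 3 and seven more for their Theorem 4. We know of no shorter proof in the literature.

Our proof keeps $\mu$ fixed. The tail bound contains a quadratic variance term, and we bound the square root of this term by a linear function with nonnegative coefficients. The relative tolerance controls the linear part and the absolute tolerance controls the constant part, so there is no need to ask which tolerance is active.

Section 2 proves the known tail bound. Section 3 states the sample size theorem and recovers both theorems of Chen and Chen from it. Section 4 concludes, and Appendix A contains the proof of the sample size theorem.

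## 2. Martingale inequalities

Define

$$V(x)=(x-a)(b-x).$$

The following inequality combines those of Hoeffding (1963) and Massart (1990, Lemma 1); compare Theorem 1 of Chen and Chen (2015). It bounds the upper tail when $h>0$ and the lower tail when $h<0$.

**Theorem 1.** *Assume (1). If $h\ne0$ and $a\le\mu+h\le b$, then*

$$\mathbb P\left\{\frac{\overline X_n-\mu}{h}\ge1\right\}\le\exp\left(-\frac{nh^2}{2V(\mu+h/3)}\right). \tag{3}$$

**Proof.** Both sides are invariant under translating, rescaling and reflecting the real line, so we may assume that $[a,b]=[0,1]$ and $h>0$. We may also assume that $z=\mu+h<1$, because decreasing $h$ enlarges the event and the right side is continuous in $h$. Put

$$p=\frac z\mu,\qquad q=\frac{1-z}{1-\mu},\qquad D(y)=y\ln\frac y\mu+(1-y)\ln\frac{1-y}{1-\mu}.$$

By the weighted arithmetic–geometric mean inequality,

$$W:=\prod_{k=1}^n\big[pX_k+q(1-X_k)\big]\ge\left(p^{\overline X_n}q^{1-\overline X_n}\right)^n.$$

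Since $p>q>0$, it follows that $W\ge e^{nD(z)}$ whenever $\overline X_n\ge z$. By (1), the $k$th factor of $W$ has conditional mean $1$ given $\mathscr F_{k-1}$, so $\mathbb E[W]=1$. Markov's inequality now gives $\mathbb P\{\overline X_n\ge z\}\le e^{-nD(z)}$.

Next, $D(\mu)=D'(\mu)=0$, and $D''(y)=\frac1y+\frac1{1-y}=1/V(y)$ is convex on $(0,1)$. The probability density $2(1-r)$ on $[0,1]$ has mean $\frac13$. Hence Taylor's formula and Jensen's inequality yield

$$D(z)=\frac{h^2}{2}\int_0^1 2(1-r)\,D''(\mu+rh)\,dr\ \ge\ \frac{h^2}{2}D''\!\left(\mu+\frac h3\right)=\frac{h^2}{2V(\mu+h/3)}.\qquad\square$$

Both devices in this proof are known. The product $W$ is a betting martingale of the kind used by Waudby-Smith and Ramdas (2024). Applying Jensen's inequality to a Taylor remainder is a standard way to pass from Bennett's exponent to Bernstein's (see Pollard, 2002). For a proof of Massart's bound by differentiation, see Reeve (2024, Lemma 8).

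## 3. Explicit sample size formulae

Throughout the rest of the paper, write

$$s=\frac\varepsilon\eta+\frac\varepsilon3,\qquad c=|a+b|.$$

One statement covers every interval.

**Theorem 2.** *Let $a<b$, $\varepsilon>0$, $\eta>0$ and $\delta\in(0,1)$. Define*

$$N=\begin{cases}\dfrac{2}{\varepsilon^2}\,(cs-s^2-ab)\ln\dfrac2\delta&\text{if } cs\ge2ab\text{ and }2s\le c,\\[3mm] \dfrac{(b-a)^2}{2ab}\left(\dfrac1\eta+\dfrac13\right)^2\ln\dfrac2\delta&\text{if } cs<2ab,\\[3mm] \dfrac{(b-a)^2}{2\varepsilon^2}\ln\dfrac2\delta&\text{if }2s>c.\end{cases} \tag{4}$$

*If $n>N$, then (1) implies (2) for every $\mu\in(a,b)$.*

The proof is in Appendix A. Exactly one line of (4) applies, since $2s>c$ implies $cs\ge c^2/2\ge2ab$.

For nonnegative observations, $c=a+b>0$ and $cs-s^2-ab=(s-a)(b-s)$. Theorem 2 then takes the following form.

**Corollary 1.** *Let $0\le a<b$ and assume (1). Then (2) holds for every $\mu\in(a,b)$ whenever*

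$$n>N=\begin{cases}\dfrac{2}{\varepsilon^2}(s-a)(b-s)\ln\dfrac2\delta&\text{if }\dfrac{2ab}{a+b}\le s\le\dfrac{a+b}2,\\[3mm] \dfrac{(b-a)^2}{2ab}\left(\dfrac1\eta+\dfrac13\right)^2\ln\dfrac2\delta&\text{if }s<\dfrac{2ab}{a+b},\\[3mm] \dfrac{(b-a)^2}{2\varepsilon^2}\ln\dfrac2\delta&\text{if }s>\dfrac{a+b}2.\end{cases}$$

This contains Theorem 3 of Chen and Chen (2015) in full. That theorem reaches the same conclusion for $n>\max(N,M)$, with the same $N$ and a second threshold $M$, defined by five cases, for the lower tail. It also assumes $\varepsilon<b-a$, $\eta<\frac32$ and $a<\varepsilon/\eta<b$. Corollary 1 needs neither $M$ nor these assumptions.

For observations of either sign, $ab<0$, so the second line of (4) cannot occur. The first and third lines agree when $2s=c$, and we obtain the next result.

**Corollary 2.** *Let $a<0<b$ and assume (1). Then (2) holds for every $\mu\in(a,b)$ whenever*

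$$n>\begin{cases}\dfrac2{\varepsilon^2}\left(|a+b|\,s-s^2-ab\right)\ln\dfrac2\delta&\text{if }s<\dfrac{|a+b|}2,\\[3mm] \dfrac{(b-a)^2}{2\varepsilon^2}\ln\dfrac2\delta&\text{otherwise.}\end{cases}$$

This is Theorem 4 of Chen and Chen (2015), without its assumptions $\varepsilon<b-a$, $\eta<\frac32$ and $\varepsilon<\eta\max(|a|,b)$.

## 4. Concluding remarks

The sample size formulae of Chen and Chen follow from the tail bound (3) and the single estimate (7) below. That estimate also explains the form of the answer. The graph of $\sqrt V$ is a semicircle over $[a,b]$, and (7) bounds it by a tangent line with nonnegative slope and nonnegative intercept. For $0<a<b$, these are the tangents at points between the harmonic mean $\frac{2ab}{a+b}$ and the arithmetic mean $\frac{a+b}2$. The three formulae in Corollary 1 arise from taking the point of this range nearest to $s$.

## Appendix A. Proof of Theorem 2

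Changing the signs of the observations, the mean and the interval affects neither (2) nor (4). We may therefore assume that $a+b=c\ge0$.

Put $t=\max(\varepsilon,\eta|\mu|)$. The event in (2) fails exactly when $(\overline X_n-\mu)/h\ge1$ for $h=t$ or for $h=-t$. Fix either value of $h$. It suffices to show that the corresponding event has probability less than $\delta/2$.

If $\mu+h\notin[a,b]$, this probability is zero. Otherwise $x=\mu+h/3$ lies in $(a,b)$. (The same shifted variable is used by Chen (2008b) to compute confidence limits.) By Theorem 1 and $n>N$, we need only prove that

$$\frac{2V(x)}{t^2}\ln\frac2\delta\le N. \tag{5}$$

The definition of $t$ gives

$$x\le\frac t\eta+\frac t3=\frac t\varepsilon\,s\qquad\text{and}\qquad1\le\frac t\varepsilon. \tag{6}$$

Let $u,v$ be any weights with $u\ge v>0$ and $vb\ge ua$. By the arithmetic–geometric mean inequality and (6),

$$\begin{aligned}2\sqrt{uv\,V(x)}&\le u(x-a)+v(b-x)\\&=(u-v)x+(vb-ua)\ \le\ \frac t\varepsilon\big[(u-v)s+(vb-ua)\big].\end{aligned} \tag{7}$$

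Squaring gives

$$\frac{2V(x)}{t^2}\le K:=\frac{\big[u(s-a)+v(b-s)\big]^2}{2uv\,\varepsilon^2}.$$

It remains to choose the weights for each line of (4).

1. If $cs\ge2ab$ and $2s\le c$, take $(u,v)=(b-s,\,s-a)$. Then $u-v=c-2s\ge0$ and $vb-ua=cs-2ab\ge0$. Also $v>0$: this is clear if $a\le0$, and otherwise $s\ge\frac{2ab}{a+b}>a$. Here $K=\frac{2uv}{\varepsilon^2}=\frac2{\varepsilon^2}(cs-s^2-ab)$.

2. If $cs<2ab$, then $ab>0$ and hence $0<a<b$. Take $(u,v)=(b,a)$. Here $K=\frac{(b-a)^2s^2}{2ab\,\varepsilon^2}=\frac{(b-a)^2}{2ab}\left(\frac1\eta+\frac13\right)^2$.

3. If $2s>c$, take $(u,v)=(1,1)$. Here $K=\frac{(b-a)^2}{2\varepsilon^2}$.

In each case $K\ln\frac2\delta=N$, which proves (5) and the theorem. $\square$
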